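\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled,noline,linesnumbered]{algorithm2e}
\SetAlgorithmName{Mechanism}{mechanism}{List of mechanisms}
\DontPrintSemicolon

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mech}{\mathrm{RQA}}

\title{Optimal Tradeoffs and Error Curves for\\ Randomized Strategyproof Regression with Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When training labels come from agents who care about the learned model, truthfulness costs accuracy, and advice about the best model can recover part of this cost. For fitting a constant under the absolute loss, Balkanski and Zhu gave a deterministic strategyproof mechanism that is $1+\gamma$ consistent and $1+4/\gamma$ robust. They proved it optimal among deterministic mechanisms when the constants range over a half-line.

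In this paper, we determine what randomized mechanisms achieve. For every set of constants and every $\gamma\in(0,1]$, we give a universally strategyproof mechanism that is $1+\gamma$ consistent and $1+1/\gamma$ robust. This is optimal for every set of two or more constants, even among mechanisms that are only strategyproof in expectation and that receive a prediction of the entire dataset. We then determine the optimal guarantees between perfect and arbitrary advice. Over the real line, a bounded concave function of the advice error is an achievable approximation guarantee if and only if it lies above the explicit error curve of one of our mechanisms. The lower bounds rest on a structure theorem: as datasets grow, every strategyproof mechanism with finite robustness behaves like a lottery over generalized medians. Finally, we find the exact tradeoff for each odd number of points per agent when the set of constants is compact.
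\end{abstract}

\section{Introduction}

A learner that pools data from interested parties has to expect some of them to distort it. A store that reports its demand, for instance, may exaggerate in order to move a shared forecast. Strategyproof learning \cite{DFP,MPR,PP} removes this incentive, at a price in accuracy. Even for fitting a single constant, deterministic strategyproof mechanisms lose a factor of $3$ in risk \cite{DFP}.

Balkanski and Zhu \cite{BZ} showed that advice lowers this price. Their mechanism loses a factor of only $1+\gamma$ when the advice is correct (consistency), and a factor of $1+4/\gamma$ in all cases (robustness). Their matching lower bound concerns deterministic mechanisms whose output is bounded from above, and it addresses only perfect and arbitrary advice. We ask for the best possible guarantee when the mechanism may randomize, the set of outputs is arbitrary, and the advice is imperfect to any given degree.

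\paragraph{The model.}
Each of $n$ agents privately holds a multiset of labels from a set $\Y\subseteq\R$. A mechanism receives reported labels and an advice $\tilde a\in\Y$, and selects a function from the class $\F_\Y$ of constants in $\Y$. Each agent wants a small absolute loss on its own labels, and the designer wants a small absolute loss on all labels. As in \cite{BZ}, the \emph{error} $\eta$ of the advice is its distance to the nearest optimal constant, divided by the optimal risk.

\paragraph{Our results.}
We first find the exact consistency-robustness tradeoff for every class of constants. Randomization divides the excess robustness by four.

\begin{theorem*}
Let $\Y\subseteq\R$ have at least two elements and let $\gamma\in(0,1]$. There is a universally strategyproof mechanism for $\F_\Y$ that is $1+\gamma$ consistent and $1+1/\gamma$ robust. No $1+\gamma$ consistent mechanism that is strategyproof in expectation has smaller robustness, even if its advice predicts the whole dataset.
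\end{theorem*}

We also extend the deterministic lower bound $1+4/\gamma$ of \cite{BZ} to every such $\Y$, including $\Y=\R$.

The second result covers all levels of advice error. Let $s_\gamma=1+\gamma-\sqrt{2\gamma(1+\gamma)}\in[0,1)$, let $\eta_\gamma=\sqrt{8+8/\gamma}$, and define
\[
h_\gamma(\eta)=\begin{cases}
1+\gamma+s_\gamma\eta & 0\le\eta\le\eta_\gamma,\\
\eta-1-\frac{\gamma}{4}(\eta-2)^2 & \eta_\gamma\le\eta\le 2+2/\gamma,\\
1+1/\gamma & \eta\ge 2+2/\gamma.
\end{cases}
\]
For every $\eta>0$, this is strictly below the bound $\min\{1+\gamma+\eta,\,1+4/\gamma\}$ of \cite{BZ}.

\begin{theorem*}
The same mechanism is an $h_\gamma(\eta)$ approximation when the error is at most $\eta$. Conversely, consider the mechanisms for $\F_\R$ that are strategyproof in expectation and have finite robustness. A bounded concave function $h(\eta)$ is guaranteed by one of them if and only if $h\ge h_\gamma$ for some $\gamma\in(0,1]$. None of them improves on $h_\gamma$ at one error level without being worse at another. If one of them is $1+\gamma$ consistent, it does not improve on $h_\gamma(\eta)$ at any $\eta>2$.
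\end{theorem*}

For guarantees that are not concave, we show that it still suffices to consider our family of random quantile mechanisms (Theorem~\ref{thm:complete}). Both theorems above extend to homogeneous linear functions. We also treat agents with a fixed odd number $m$ of points, where better tradeoffs are possible. Table~\ref{t:summary} compares the results.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|}
\hline
 & Balkanski and Zhu \cite{BZ} & This paper\\\hline\hline
Robustness, every $\Y$ & $1+4/\gamma$ (det.) & $1+1/\gamma$ (rand.)\\\hline
Lower bound, rand. & none & $1+1/\gamma$ for every $\Y$\\\hline
Lower bound, det. & $1+4/\gamma$ for $\Y=\R_{\le T}$ & $1+4/\gamma$ for every $\Y$\\\hline
Ratio at error $\eta$ & $\min\{1+\gamma+\eta,1+4/\gamma\}$ & $h_\gamma(\eta)$, Pareto optimal on $\R$\\\hline
Robustness $1+\rho$ with $m$ points & & $\gamma+\rho+2m\sqrt{\gamma\rho}\ge2(m-1)$\\\hline
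\end{tabular}
\caption{Results for $1+\gamma$ consistent mechanisms. The condition in the last row is sufficient for every $\Y$, and necessary when $\Y$ has a minimum and a maximum.}
\label{t:summary}
\end{table}

The difficulty lies in the lower bounds. A randomized mechanism can threaten outputs far from the data. It can use these as prices, to learn how strongly an agent cares, and the known two-label argument \cite{MPR} then fails. We prove that this power disappears as datasets grow (Theorem~\ref{thm:structure}). In the limit, an agent's marginal influence does not change when the other agents' data are moved toward its own, and this influence is zero once all agents agree.

\paragraph{Related work.}
Strategyproof regression goes back to Perote and Perote-Pe\~na \cite{PP} and to Dekel, Fischer and Procaccia \cite{DFP}, who introduced the step of replacing each agent by its median. Randomized mechanisms for constants without advice were studied by Procaccia and Tennenholtz \cite{PT} and by Lu, Wang and Zhou \cite{LWZ}, who proved a lower bound of $1.33$ on the line. For two labels, Meir, Procaccia and Rosenschein \cite{MPR} proved that the optimal randomized ratio is $2$, and our two-label instances adapt theirs. Balkanski and Zhu \cite{BZ} achieve $1+\gamma$ consistency and $1+1/\gamma$ robustness for a choice between two labelings, with different probabilities and without a lower bound. Huang et al.\ \cite{HPMTC} recently obtained tight bounds for linear regression with squared error, one label per agent, and no advice.

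Mechanism design with advice was initiated by Agrawal et al.\ \cite{ABGOT}, where the error measure originates, and by Xu and Lu \cite{XL}. Our distribution over quantiles comes from the \emph{spike} distribution, which Feldman, Fiat and Golomb \cite{FFG} designed for elections on a line. We tilt its odds toward the advice by a factor $\gamma$.

Generalized medians are due to Moulin \cite{Moulin}. Ehlers, Peters and Storcken \cite{EPS} characterized their randomized versions by an ordinal notion of strategyproofness over single-peaked preferences. Their theorem does not apply here, since our agents report cardinal information and compare only expected losses. For unrestricted cardinal utilities, the counterpart of Theorem~\ref{thm:structure} is Hylland's random dictatorship theorem \cite{Hylland,DPS}. The idea of differentiating the incentive constraints of several agents appears, for smooth rules, in the work of Barber\`a, Bogomolnaia and van der Stel \cite{BBS}. Our proofs do not invoke these results.

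\section{Preliminaries}

Fix $\Y\subseteq\R$ with $|\Y|\ge2$. Agent $i\in[n]$ holds a multiset $S_i$ of labels in $\Y$, whose size is public. Let $S=\uplus_iS_i$ and $w_i=|S_i|/|S|$, and let $\mu_i$ be the empirical distribution of $S_i$. The personal and global risks of a constant $a$ are
\[
R_i(a,S_i)=\E_{y\sim\mu_i}|a-y|,\qquad R(a,S)=\sum_iw_iR_i(a,S_i).
\]
The risk of a random constant is its expected risk. These functions are convex and are minimized exactly at the medians. The extreme medians are labels, so the minimum $R^*(S)$ of $R(\cdot,S)$ is the same over $\Y$ and over $\R$. We use the same notation for a \emph{profile} $\mu=(\mu_1,\dots,\mu_n)$ of finitely supported distributions with equal weights.

\paragraph{Strategyproofness.}
A mechanism $\M$ maps reported data and an advice $\tilde a\in\Y$ to a random element of $\Y$. It is \emph{strategyproof in expectation} if no agent can ever lower its expected personal risk by misreporting labels. It is \emph{universally strategyproof} if this holds for each fixed outcome of its random choices. It is \emph{universally group-strategyproof} if, for each such outcome, no coalition can misreport so that some member gains and none loses.

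\paragraph{Strategic learning with advice.}
The mechanism is $\beta$ robust if $R(\M(S,\tilde a),S)\le\beta R^*(S)$ for all $S$ and $\tilde a$. It is $\alpha$ consistent if this holds with factor $\alpha$ whenever $\tilde a$ minimizes $R(\cdot,S)$. Let $a^*$ be the minimizer closest to $\tilde a$. When $R^*(S)>0$, the error is $\eta(S,\tilde a)=|a^*-\tilde a|/R^*(S)$. The \emph{error curve} of $\M$ is the nondecreasing function
\[
H_\M(\eta)=\sup\left\{\frac{R(\M(S,\tilde a),S)}{R^*(S)}\;:\;R^*(S)>0,\ \eta(S,\tilde a)\le\eta\right\}.
\]
Guarantees range over all $n$ and, except in Section~\ref{sec:fixed}, over all dataset sizes.

\section{Randomized regression with advice}

Section~\ref{sec:mech} gives the mechanism and its analysis. Section~\ref{sec:structure} proves the structure theorem. We use it to bound the tradeoff in Section~\ref{sec:tradeoff} and the error curve in Section~\ref{sec:curve}. Section~\ref{sec:linear} treats homogeneous linear functions.

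\subsection{The Random Quantile with Advice mechanism}\label{sec:mech}

\paragraph{Description of the mechanism.}
Call $q:[0,1]\to[0,1]$ \emph{admissible} if it is nondecreasing, $q(0)=0$, $q(1)=1$, and $q(P)+q(1-P)\le1$ for all $P$. The mechanism uses $q$ to draw two quantiles of the agents' medians, and projects the advice onto the interval between them.

\vspace{.2cm}
\begin{algorithm}[H]
\SetKwInOut{Input}{Input}
\Input{admissible $q$, labels $S=\uplus_iS_i$, advice $\tilde a\in\Y$}
$b_i\leftarrow$ the median of $S_i$ closest to $\tilde a$, for each $i\in[n]$\;
let $W(t)=\sum_{i:\,b_i>t}w_i$, and draw $\xi$ uniformly from $(0,1)$\;
$a_-\leftarrow\min\{t:q(W(t))\le\xi\}$ and $a_+\leftarrow\min\{t:1-q(1-W(t))\le\xi\}$\;
\Return the point of $[a_-,a_+]$ closest to $\tilde a$
\caption{Random Quantile with Advice ($\mech_q$)}
\end{algorithm}
\vspace{.2cm}

Both $a_-$ and $a_+$ are among the $b_i$, and admissibility gives $a_-\le a_+$. So the output $a$ lies in $\Y$, and
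\begin{equation}\label{eq:rule}
a>t\iff\begin{cases}q(W(t))>\xi&\text{if }t\ge\tilde a,\\ 1-q(1-W(t))>\xi&\text{if }t<\tilde a.\end{cases}
\end{equation}
Let $\sigma(v)=v/2$ for $v\in[0,1]$ and $\sigma(v)=1-1/(2v)$ for $v\in[1,\infty]$. Our main choice of $q$ is
\[
q_\gamma(P)=\sigma\Big(\frac{\gamma P}{1-P}\Big),\qquad\gamma\in(0,1].
\]
It is admissible because $\sigma$ is increasing and $\sigma(v)+\sigma(1/v)=1$. The function $q_1$ is the spike distribution of \cite{FFG}.

\paragraph{The analysis of the mechanism.}

\begin{theorem}\label{thm:upper}
For every $\Y$ and $\gamma\in(0,1]$, the mechanism $\mech_{q_\gamma}$ is universally strategyproof, $1+\gamma$ consistent and $1+1/\gamma$ robust. Its error curve is at most $h_\gamma$.
\end{theorem}

We analyze one threshold at a time. Say that a point is \emph{beyond} $t$ if $t$ lies strictly between that point and $\tilde a$. We ignore the finitely many $t$ that equal $\tilde a$ or a label. Let $x(t)$ be the fraction of labels beyond $t$, and let $P(t)$ be the total weight of the agents with $b_i$ beyond $t$. By \eqref{eq:rule}, the output of $\mech_q$ is beyond $t$ with probability $q(P(t))$. Since each $b_i$ is a median,
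\begin{equation}\label{eq:half}
x(t)\ge P(t)/2\qquad\text{and}\qquad1-x(t)\ge(1-P(t))/2.
\end{equation}

\begin{lemma}\label{lem:cut}
We have $R^*(S)=\int\min\{x(t),1-x(t)\}\,dt$ and $|a^*-\tilde a|=\int\mathbf 1(x(t)>1/2)\,dt$. A random constant that is beyond $t$ with probability $p(t)$ has risk $R^*(S)+\int e(t)\,dt$, where
\[
e(t)=\begin{cases}p(t)(1-2x(t))&\text{if }x(t)\le1/2,\\(1-p(t))(2x(t)-1)&\text{if }x(t)>1/2.\end{cases}
\]
\end{lemma}
\begin{proof}
The loss $|a-y|$ is the measure of the set of $t$ for which exactly one of $a$ and $y$ is beyond $t$. Hence the risk is $\int[p(1-x)+(1-p)x]\,dt$. The median $a^*$ closest to $\tilde a$ is beyond $t$ exactly when $x(t)>1/2$. All three formulas follow.
\end{proof}

The next lemma gives a family of linear bounds whose lower envelope is $h_\gamma$.

\begin{lemma}\label{lem:lines}
For $s\in[0,s_\gamma]$, let $c_s=(1-s)^2/\gamma-2s$. Then
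\[
R(\mech_{q_\gamma}(S,\tilde a),S)\le(1+c_s)R^*(S)+s\,|a^*-\tilde a|.
\]
\end{lemma}
\begin{proof}
The number $c_s$ decreases from $c_0=1/\gamma$ to $c_{s_\gamma}=\gamma$. By Lemma~\ref{lem:cut}, it suffices to show at each threshold that
\[
e\le c_s\min\{x,1-x\}+s\,\mathbf 1(x>1/2).
\]
If $x\in\{0,1/2,1\}$, then $e=0$, using \eqref{eq:half} in the two extreme cases.

If $0<x<1/2$, then $P\le2x$. Since $\sigma(v)\le v/2$ for all $v$,
\[
e\le\frac{\gamma\cdot2x}{2(1-2x)}\,(1-2x)=\gamma x\le c_sx.
\]

If $1/2<x<1$, let $z=(2x-1)/(1-x)$ and $\bar z=\min\{z,2/\gamma\}$. From $P\ge2x-1$ we get $P/(1-P)\ge z/2$. Therefore
\[
\frac{e}{1-x}\le z\big(1-\sigma(\gamma z/2)\big)=\bar z-\frac{\gamma\bar z^2}{4}\le\frac{(1-s)^2}{\gamma}+s\bar z\le c_s+s(z+2),
\]
where the second inequality follows by completing the square. The claim follows because $(1-x)(z+2)=1$.
\end{proof}

\begin{lemma}\label{lem:sp}
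For every admissible $q$, the mechanism $\mech_q$ is universally strategyproof. It is universally group-strategyproof when all $|S_i|$ are odd.
\end{lemma}
\begin{proof}
Fix $\xi$, and suppose that misreports change the output from $a$ to $\bar a$. If $\bar a>a$, then $W(a)$ has increased by \eqref{eq:rule}, so some misreporting agent has true $b_i\le a$. If $\bar a<a$, then $W(t)$ has decreased for all $t\in[\bar a,a)$, so some misreporting agent has true $b_i\ge a$. This agent's risk is convex and minimized at $b_i$, so it does not decrease. If $|S_i|$ is odd, the minimizer is unique and the risk strictly increases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:sp} gives strategyproofness. Lemma~\ref{lem:lines} gives consistency with $s=s_\gamma$ and robustness with $s=0$. It also bounds the error curve by $\min_{s\in[0,s_\gamma]}(1+c_s+s\eta)$. The minimum is attained at the point of $[0,s_\gamma]$ closest to $1-\gamma(\eta-2)/2$, and its value is $h_\gamma(\eta)$.
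\end{proof}

\subsection{The structure of strategyproof mechanisms}\label{sec:structure}

Fix $n$ and a finite set $L=\{y_0<\dots<y_k\}\subseteq\Y$ with $k\ge1$. A \emph{ballot system} $\phi$ consists of functions $\phi_1\ge\dots\ge\phi_k$ from subsets of $[n]$ to $[0,1]$. Each is nondecreasing under inclusion, with $\phi_j(\emptyset)=0$ and $\phi_j([n])=1$. For $b\in L^n$, let $G_\phi(b)$ be the random point of $L$ with
\[
\PP(G_\phi(b)\ge y_j)=\phi_j(\{i:b_i\ge y_j\}).
\]
It lies between $\min_ib_i$ and $\max_ib_i$. Comparing all $\phi_j$ with one uniform random number expresses $G_\phi$ as a lottery over generalized medians.

A distribution on $L$ is \emph{regular} if it has full support and a unique median. For a profile $\mu$ on $L$, let $[\mu]_m$ be the dataset in which agent $i$ has $m$ labels in $L$, of which $\lfloor m\,\mu_i([y_j,\infty))\rfloor$ are at least $y_j$. A mechanism is \emph{unanimous} if it returns $y$ when all labels equal $y$. Finite robustness implies unanimity for every advice.

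\begin{theorem}\label{thm:structure}
For each $m$, let $\M_m$ be a mechanism without advice for $n$ agents with $m$ labels each, which is unanimous and strategyproof in expectation. There are a ballot system $\phi$ and a subsequence of values of $m$ along which
\[
\E\,\big|\M_m([\mu]_m)-y\big|\;\longrightarrow\;\E\,\big|G_\phi(b)-y\big|
\]
for every $y\in L$ and every profile $\mu$ of regular distributions, where $b$ is the vector of their medians.
\end{theorem}

The outputs of $\M_m$ need not lie in $L$ or in its convex hull, and no continuity is assumed.

\begin{proof}
Describe a distribution $\nu$ on $L$ by its \emph{type} $v\in\R^k$, where $v_j=2\nu([y_j,\infty))-1$. The distributions with full support form the open convex set $\Omega=\{1>v_1>\dots>v_k>-1\}$. Those with unique median $y_j$ form the open convex \emph{cell}
\[
C_j=\{v\in\Omega:v_j>0>v_{j+1}\},\qquad\text{where }v_0=1\text{ and }v_{k+1}=-1.
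\]
Describe a random output $a$ by its \emph{summary} $\zeta=(g,d)\in\R^k\times\R$, where
\[
g_j=\int_{y_{j-1}}^{y_j}\PP(a>t)\,dt,\qquad d=\E\,\mathrm{dist}(a,[y_0,y_k]).
\]
The risk of $\nu$ has slope $-v_j$ on $(y_{j-1},y_j)$, slope $-1$ below $y_0$, and slope $1$ above $y_k$. Hence
\begin{equation}\label{eq:risk}
\E_a\E_{y\sim\nu}|a-y|=\E_{y\sim\nu}|y_0-y|-U(v,\zeta),\qquad\text{where }U(v,\zeta)=v\cdot g-d.
\end{equation}
For a profile $\mu$ with types $u=(u_1,\dots,u_n)\in\Omega^n$, let $\zeta^m(u)=(g^m(u),d^m(u))$ be the summary of $\M_m([\mu]_m)$. This function is piecewise constant. Let $\Delta=y_k-y_0$.

\paragraph{Step 1: a weak limit.}
On datasets with labels in $L$, every agent's risk lies in $[d,d+\Delta]$. By strategyproofness, a change in one agent's report lowers $d$ by at most $\Delta$. After $n$ changes we can make all labels equal, and then $d=0$. So $0\le d^m\le n\Delta$. Also $0\le g^m_j\le y_j-y_{j-1}$. We may therefore pass to a subsequence along which $\zeta^m$ converges weak-$*$ in $L^\infty(\Omega^n)$ to some $\zeta=(g,d)$.

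If all agents have the same unique median $y_j$, then $\M_m$ returns $y_j$ almost surely. To see this, start with all labels equal to $y_j$ and switch the agents to their actual data one at a time. Each could obtain its unique optimum by switching back, so it must still obtain it. For $u\in C_j^n$, this applies for all large $m$. Hence $\zeta$ is constant on $C_j^n$, and equal to the summary of $y_j$.

Rounding changes each coordinate of a type by at most $2/m$. Strategyproofness and \eqref{eq:risk} thus give
\begin{equation}\label{eq:ic}
U\big(v,\zeta^m(v,u_{-i})\big)\ge U\big(v,\zeta^m(v',u_{-i})\big)-2\Delta/m\qquad\text{for all }i,\ v,\ v',\ u_{-i}.
\end{equation}

\paragraph{Step 2: differentiating the incentive constraints.}
Write $\partial_{i,r}$ for the derivative in coordinate $r$ of $u_i$, in the sense of Schwartz distributions on $\Omega^n$. Let $V_i(u)=U(u_i,\zeta(u))$. Apply \eqref{eq:ic} with $v=u_i+h$ and $v'=u_i$, integrate against a test function $\psi\ge0$, and let $m\to\infty$. For small $h\in\R^k$, we obtain
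\[
\int V_i(u)\,\big[\psi(u_i-h,u_{-i})-\psi(u)\big]\,du\ge\int h\cdot g(u)\,\psi(u)\,du.
\]
Divide by $|h|$ and let $h\to0$ along coordinate $r$, from each side. This gives $-\int V_i\,\partial_{i,r}\psi=\int g_r\psi$. Nonnegative test functions span all test functions, so $\partial_{i,r}V_i=g_r$. Since derivatives commute and $V_i=u_i\cdot g-d$,
\begin{equation}\label{eq:env}
\partial_{i,r}g_s=\partial_{i,s}g_r,\qquad\partial_{i,r}d=\sum_ju_{i,j}\,\partial_{i,r}g_j.
\end{equation}
For another agent $l\ne i$, compute $\partial_{l,s}\partial_{i,r}d$ from the second identity, once for $i$ and once for $l$. Subtracting gives $\sum_j(u_{i,j}-u_{l,j})\,\partial_{i,r}\partial_{l,s}g_j=0$. By the first identity for $l$, this reads
\begin{equation}\label{eq:transport}
\sum_j(u_{i,j}-u_{l,j})\,\partial_{l,j}\big(\partial_{i,r}g_s\big)=0.
\end{equation}

\paragraph{Step 3: moving the other agents toward agent $i$.}
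Let $T=\partial_{i,r}g_s$, and let $Z$ be the vector field $\sum_{l\ne i}\sum_j(u_{i,j}-u_{l,j})\partial_{l,j}$. By \eqref{eq:transport}, $ZT=0$. The divergence of $Z$ is $-k(n-1)$. Its flow $\Phi_\tau$ fixes $u_i$ and sends $u_l$ to $u_i+e^{-\tau}(u_l-u_i)$. By convexity, $\Phi_\tau$ maps $\Omega^n$ into itself for $\tau\ge0$.

Let $\psi$ be a test function supported in $\{u\in\Omega^n:u_i\in C\}$ for some cell $C$. For $\tau\ge0$, put $\psi_\tau=e^{k(n-1)\tau}\,\psi\circ\Phi_\tau^{-1}$. This is a test function on $\Omega^n$, and $\partial_\tau\psi_\tau=-\mathrm{div}(\psi_\tau Z)$. Hence
\[
\frac{d}{d\tau}\langle T,\psi_\tau\rangle=\langle ZT,\psi_\tau\rangle=0.
\]
For large $\tau$, the support of $\psi_\tau$ lies in $C^n$, where $T=0$ by Step 1. So $\langle T,\psi\rangle=0$.

It follows that all first derivatives of $g$ vanish on every product of cells. By \eqref{eq:env}, so do those of $d$. Thus $\zeta$ equals a constant $c(b)$ almost everywhere on the product of cells with medians $b$.

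\paragraph{Step 4: pointwise convergence.}
Fix $u$ in this product, and write $c=c(b)$. We show by induction on $i$ that $\zeta^m(u_1,\dots,u_i,\cdot)$ converges weak-$*$ to $c$ on the product of the last $n-i$ cells. The case $i=0$ is Step 3, and the case $i=n$ says that $\zeta^m(u)\to c$.

For the induction step, let $\bar\zeta^m(v)$ be the average of $\zeta^m(u_1,\dots,u_{i-1},v,\cdot)$ against an arbitrary probability density on the last $n-i$ cells. There is no averaging if $i=n$. We must show that $\bar\zeta^m(u_i)\to c$. By the induction hypothesis, $\bar\zeta^m$ converges weak-$*$ to $c$ on the cell $C$ of $u_i$. It also satisfies the averaged form of \eqref{eq:ic}.

Let $c'$ be a limit point of the bounded sequence $\bar\zeta^m(u_i)$. Taking $v'=u_i$ in \eqref{eq:ic} gives $U(v,c-c')\ge0$ for almost all $v\in C$, and hence for all $v\in C$. Taking $v=u_i$ and averaging over $v'\in C$ gives $U(u_i,c-c')\le0$. An affine function that is nonnegative on an open set and vanishes at a point of that set is identically zero. So $c'=c$.

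\paragraph{Step 5: the ballot system.}
Let $b'$ be obtained from $b$ by raising $b_i$ from $y_{j-1}$ to $y_j$. By \eqref{eq:ic} and Step 4, the affine function $v\mapsto U(v,c(b')-c(b))$ is nonnegative on $C_j$ and nonpositive on $C_{j-1}$. It therefore vanishes on their common boundary $\Omega\cap\{v_j=0\}$, so it is a nonnegative multiple of $v_j$. In other words, the move weakly raises $g_j$ and changes no other coordinate of the summary.

Consequently $d$ does not depend on $b$, and $d=0$ by Step 1. Moreover,
\[
g_j=(y_j-y_{j-1})\,\phi_j(\{i:b_i\ge y_j\})
\]
for a nondecreasing set function $\phi_j$. Step 1 gives $\phi_j(\emptyset)=0$ and $\phi_j([n])=1$. Tail probabilities are nonincreasing, so $g_j/(y_j-y_{j-1})$ is nonincreasing in $j$. Placing the medians of a set $A$ at $y_k$ and the others at $y_0$ then shows that $\phi_j(A)\ge\phi_{j+1}(A)$. Thus $\phi$ is a ballot system and $c(b)$ is the summary of $G_\phi(b)$. The theorem follows from \eqref{eq:risk}, with $\nu$ the point mass at $y$.
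\end{proof}

The limit inherits the guarantees of the mechanism. Say that $\eta$ \emph{covers} a profile or dataset $\mu$ with $R^*(\mu)>0$ if $\eta>\eta(\mu,0)$ or $\eta=\eta(\mu,0)=0$.

\begin{lemma}\label{lem:transfer}
Let $\M$ be strategyproof in expectation with finite robustness. Suppose that $0\in L$, and let $\phi$ be given by Theorem~\ref{thm:structure} for $\M(\cdot,0)$. Let $\mu$ be any profile on $L$, and let $b_i$ be the median of $\mu_i$ closest to $0$. If $\eta$ covers $\mu$, then $R(G_\phi(b),\mu)\le H_\M(\eta)\,R^*(\mu)$.
\end{lemma}
\begin{proof}
Let $\mu_i^\delta$ mix $\mu_i$, the point mass at $0$, and the uniform distribution on $L$, with weights $1-\delta-\delta^2$, $\delta$ and $\delta^2$. Consider the mass beyond a threshold. For small $\delta>0$, it stays above $1/2$ if it was above $1/2$, and otherwise it is now strictly below $1/2$. So $\mu_i^\delta$ is regular with median $b_i$.

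For the same reason, for large $m$, the unique global median of $[\mu^\delta]_m$ is the global median of $\mu$ closest to $0$. Hence $[\mu^\delta]_m$ has error at most $\eta$ for small $\delta$ and large $m$. Apply the definition of $H_\M$, let $m\to\infty$ along the subsequence, and then let $\delta\to0$.
\end{proof}

\subsection{Lower bound on the consistency-robustness tradeoff}\label{sec:tradeoff}

A mechanism with \emph{dataset advice} receives a predicted dataset, and its consistency bound applies only when the prediction equals the true dataset. This includes ordinary advice, since the mechanism can compute a risk minimizer of the prediction.

\begin{theorem}\label{thm:lower}
Let $|\Y|\ge2$ and $\gamma>0$. Let $\M$ be a mechanism for $\F_\Y$ that is strategyproof in expectation, $1+\gamma$ consistent and $\beta$ robust, with $\beta<\infty$.
\begin{enumerate}
\item[(a)] We have $\beta\ge1+1/\gamma$, even if $\M$ has dataset advice.
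\item[(b)] If $\M$ is deterministic and has ordinary advice, then $\beta\ge1+4/\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Translate $\Y$ so that it contains $0$ and a positive number. Fix a rational $o>0$. Choose $n$ and $A\subset[n]$ so that $P=|A|/n$ has odds $P/(1-P)=o$. For positive $y\in\Y$ and small $\delta>0$, define two profiles on $\{0,y\}$ by the mass that they put on $y$:
\[
\mu:\ \tfrac12+\delta\text{ in }A,\ \ \delta\text{ outside }A;\qquad\qquad
\nu:\ 1-\delta\text{ in }A,\ \ \tfrac12-\delta\text{ outside }A.
\]
Both have the vector of medians $b^y$ that equals $y$ on $A$ and $0$ elsewhere. The total mass on $y$ is $P/2+\delta$ in $\mu$ and $(1+P)/2-\delta$ in $\nu$. So $0$ is optimal for $\mu$ and $y$ is optimal for $\nu$. By Lemma~\ref{lem:cut}, as $\delta\to0$, the ratio of a random point of $[0,y]$ with mean $py$ tends, uniformly in $p$, to
\begin{equation}\label{eq:two}
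1+2p/o\ \text{ on }\mu,\qquad1+2o(1-p)\ \text{ on }\nu.
\end{equation}

(a) Apply Theorem~\ref{thm:structure} with $L=\{0,y\}$, where $\M_m$ is $\M$ with the advice $[\mu]_m$. The same random point $G_\phi(b^y)$ then has ratio at most $1+\gamma$ on $\mu$ and at most $\beta$ on $\nu$. Let $p$ be a limit point of $\phi_1(A)$ as $\delta\to0$. By \eqref{eq:two}, $p\le\gamma o/2$, and so
\[
\beta\ge1+2o(1-p)\ge1+2o-\gamma o^2.
\]
Now let $o\to1/\gamma$.

(b) Take $o<2/\gamma$ and $L=\{0,y_1,y_2\}\subseteq\Y$, with $0<y_1\le y_2$ to be chosen. Let $\phi$ be as in Lemma~\ref{lem:transfer}, and put $p(y)=\E[G_\phi(b^y)]/y$ for $y\in\{y_1,y_2\}$. That lemma and \eqref{eq:two} give
\[
p(y_1)\le\gamma o/2<1,\qquad\beta\ge1+2o(1-p(y_2)).
\]
Consider the deterministic outputs of $\M$ on the roundings of a regular profile with medians $b^{y_2}$. By Theorem~\ref{thm:structure}, they have a limit point $a$, in the closure of $\Y$, with $|a-y|=\E|G_\phi(b^{y_2})-y|$ for all $y\in L$. In particular $|a|+|a-y_2|=y_2$, so $a\in[0,y_2]$. The point $G_\phi(b^y)$ is distributed as $\min\{G_\phi(b^{y_2}),y\}$, and $2\min\{z,y\}=|z|+y-|z-y|$ for $z\ge0$. Hence $p(y)=\min\{a,y\}/y$, and therefore $a\le(\gamma o/2)y_1$.

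Let $y^+=\inf(\Y\cap(0,\infty))$ and $\varepsilon\in(0,1)$. If $y^+>0$, choose $y_1=y_2$ with $(\gamma o/2)y_1<y^+$, which forces $a=0$. If $y^+=0$, choose $y_1\le\varepsilon y_2$. In both cases $p(y_2)\le\varepsilon$, so $\beta\ge1+2o(1-\varepsilon)$. Now let $\varepsilon\to0$ and $o\to2/\gamma$.
\end{proof}

\subsection{Lower bound on the error curve}\label{sec:curve}

In this section, $\Y=\R$, and all mechanisms are strategyproof in expectation and have finite robustness.

\begin{theorem}\label{thm:curve}
Let $\M$ be a mechanism and let $\gamma\in(0,1]$.
\begin{enumerate}
\item[(a)] If $H_\M(0)\le1+\gamma$, then $H_\M(\eta)\ge h_\gamma(\eta)$ for every $\eta>2$.
\item[(b)] If $H_\M\le h_\gamma$ on $[0,\infty)$, then $H_\M=h_\gamma$.
\end{enumerate}
Moreover, a bounded concave function $h$ on $[0,\infty)$ is an upper bound on the error curve of some mechanism if and only if $h\ge h_\gamma$ for some $\gamma\in(0,1]$.
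\end{theorem}

The hard instances have three labels, so the output can err on both sides of the optimum. To relate the two kinds of mistakes, we first reduce every mechanism to a random quantile mechanism.

\begin{theorem}\label{thm:complete}
For every mechanism $\M$, there is an admissible $q$ such that $H_{\mech_q}(0)\le H_\M(0)$ and $H_{\mech_q}(\eta')\le H_\M(\eta)$ whenever $\eta'<\eta$.
\end{theorem}

In particular, every continuous upper bound on $H_\M$ is also guaranteed by $\mech_q$.

\begin{proof}
The mechanism $\mech_q$ commutes with translations, so we may take the advice to be $0$. We need a single $q$ such that
\begin{equation}\label{eq:goal}
R(\mech_q(S,0),S)\le H_\M(\eta)\,R^*(S)+\varepsilon
\end{equation}
for all triples $(S,\eta,\varepsilon)$ in which $\eta$ covers $S$ and $\varepsilon>0$. The admissible functions form a compact set in the topology of pointwise convergence, and each condition \eqref{eq:goal} is closed. It therefore suffices to satisfy finitely many conditions.

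After a common rescaling, their labels lie in a finite symmetric set $L_0\subset[-1,1]$ that contains $0$ and $\pm1$. Let $n$ be a common multiple of the sizes $|S|$. Replace each agent $i$ by $nw_i$ agents with the same label distribution. This changes neither the global risk nor the output of $\mech_q$, and it turns each $S$ into a profile of $n$ agents.

Choose $\lambda\in(0,1)$ and an integer $K\ge1$ such that $2\lambda+2n/K$ is at most each of the given $\varepsilon$. Take $\phi$ from Lemma~\ref{lem:transfer} for $L=\bigcup_{r=0}^K\lambda^rL_0$. For $t\in(y_{j-1},y_j)$ and $P\in\{0,\frac1n,\dots,1\}$, let $\bar\phi_t(P)$ be the average of $\phi_j(A)$ over the sets $A$ of size $nP$. For $\tau\in(0,1)\setminus L$, define
\[
q^\tau(P)=\tfrac12\big(\bar\phi_\tau(P)+1-\bar\phi_{-\tau}(1-P)\big),
\]
and extend $q^\tau$ to $[0,1]$ by rounding $P$ down to a multiple of $1/n$. Since $\bar\phi_t$ is nonincreasing in $t$, each $q^\tau$ is admissible and each value $q^\tau(P)$ is nonincreasing in $\tau$. The sum $\sum_{j=1}^nq^\tau(j/n)$ lies in $[0,n]$. Hence there is an $r\in\{0,\dots,K-1\}$ such that every $q^\tau(P)$ varies by at most $n/K$ over $\tau\in(\lambda^{r+1},\lambda^r)$. Let $q=q^\tau$ for one such $\tau$.

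For each of our profiles $S$, define a random constant $a$ as follows. Permute the agents uniformly at random, and multiply the labels by $\pm\lambda^r$ with a uniformly random sign. Apply $G_\phi$ to the medians closest to $0$, and undo the multiplication. These transformations preserve errors and ratios, so Lemma~\ref{lem:transfer} gives $R(a,S)\le H_\M(\eta)R^*(S)$.

Both $a$ and the output of $\mech_q$ lie in $[-1,1]$. For almost every $t\in(-1,1)$, the point $a$ is beyond $t$ with probability $q^{\lambda^r|t|}(P(t))$. When $|t|>\lambda$, this is within $n/K$ of $q(P(t))$. By Lemma~\ref{lem:cut}, the two risks differ by at most $2\lambda+2n/K$. This proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:three}
For every mechanism $\M$ and every $o>0$, there is a $p\in[0,1]$ such that $H_\M(0)\ge1+2p/o$ and
\begin{equation}\label{eq:three}
H_\M(\eta)\ge1+(1-\omega)\frac{2p}{o}+2\omega o(1-p)\qquad\text{for all }\omega\in[0,1]\text{ and }\eta>(2+2o)\omega.
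\end{equation}
\end{lemma}
\begin{proof}
Take $q$ from Theorem~\ref{thm:complete}. Suppose first that $o$ is rational, and let $P=o/(1+o)$ and $p=q(P)$. Fix $\theta\in[0,1]$ and the advice $0$. Give every agent $j$ labels equal to $\theta$. Give a fraction $P$ of the agents $j+1$ further labels equal to $1$, and give the others $j+1$ further labels equal to $0$.

Then $P(t)=P$ on $(0,1)$. As $j\to\infty$, the fraction $x(t)$ tends to $(1+P)/2$ on $(0,\theta)$ and to $P/2$ on $(\theta,1)$. Let
\[
\omega=\frac{(1-P)\theta}{(1-P)\theta+P(1-\theta)},
\]
which ranges over $[0,1]$ as $\theta$ does. By Lemma~\ref{lem:cut}, the error tends to $(2+2o)\omega$, and the ratio of $\mech_q$ tends to the right side of \eqref{eq:three}. For $\theta=0$, the error is exactly $0$ once $j$ is large. Theorem~\ref{thm:complete} now gives both bounds.

For irrational $o$, approximate $o$ by rationals and take a limit point of the corresponding values of $p$.
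\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Let $o_\gamma=\eta_\gamma/2-1\in[1,1/\gamma]$. For $o\in[o_\gamma,1/\gamma]$, the definition of $h_\gamma$ gives
\begin{equation}\label{eq:parabola}
h_\gamma(2+2o)=1+2o(1-\gamma o/2).
\end{equation}
In both (a) and (b) we have $H_\M(0)\le1+\gamma$, so the number $p$ in Lemma~\ref{lem:three} is at most $\gamma o/2$.

(a) Since $h_\gamma$ is continuous and is constant from $2+2/\gamma$ on, it suffices to show that $H_\M(\eta)\ge h_\gamma(\eta')$ whenever $2\le\eta'\le2+2/\gamma$ and $\eta>\eta'$. If $\eta'\ge\eta_\gamma$, this follows from \eqref{eq:three} and \eqref{eq:parabola} with $o=\eta'/2-1$ and $\omega=1$.

Otherwise take $o=o_\gamma$ and $\omega=\eta'/\eta_\gamma$. Then $\omega\ge1/(1+o)\ge1/(1+o^2)$. The coefficient of $p$ in \eqref{eq:three} is $\frac2o\big(1-\omega(1+o^2)\big)\le0$, so we may replace $p$ by $\gamma o/2$. Since $h_\gamma$ is affine on $[0,\eta_\gamma]$, we get
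\begin{equation}\label{eq:chord}
H_\M(\eta)\ge(1-\omega)h_\gamma(0)+\omega h_\gamma(\eta_\gamma)=h_\gamma(\eta').
\end{equation}

(b) Take $o=o_\gamma$. Apply \eqref{eq:three} with $\omega=1$ and let $\eta\downarrow\eta_\gamma$. This gives $1+2o(1-p)\le h_\gamma(\eta_\gamma)$, so $p\ge\gamma o/2$ by \eqref{eq:parabola}. Thus $p=\gamma o/2$. It follows that $H_\M(0)\ge1+\gamma$, and that \eqref{eq:chord} holds for all $\eta'\in[0,\eta_\gamma]$ and $\eta>\eta'$. Together with (a), this gives $H_\M\ge h_\gamma$ everywhere.

For the last statement, sufficiency is Theorem~\ref{thm:upper}. Conversely, let $H_\M\le h$ with $h$ concave. If $H_\M(0)\ge2$, then $h\ge2=h_1$. Otherwise let $\gamma=H_\M(0)-1$, which is positive by Theorem~\ref{thm:lower} and finite robustness. Then $h\ge h_\gamma$ at $0$ and, by (a), on $(2,\infty)$. Since $h$ is concave, $h_\gamma$ is affine on $[0,\eta_\gamma]$, and $\eta_\gamma>2$, the inequality holds everywhere.
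\end{proof}

\subsection{Homogeneous linear functions}\label{sec:linear}

Now each label $y_{i,j}\in\R$ comes with a public input $x_{i,j}\in\R$, and the function $x\mapsto ax$, for $a\in\R$, has loss $|ax_{i,j}-y_{i,j}|$. Let $\bar x$ be the average of all $|x_{i,j}|$. We measure the error of an advised slope $\tilde a$ by $\eta=\bar x\,|a^*-\tilde a|/R^*(S)$.

\begin{theorem}
For $\gamma\in(0,1]$, there is a universally strategyproof mechanism for homogeneous linear functions that is $1+\gamma$ consistent, is $1+1/\gamma$ robust, and has error curve at most $h_\gamma$. Theorems~\ref{thm:lower} and~\ref{thm:curve} also hold for this class.
\end{theorem}
\begin{proof}
We use the reduction of \cite{DFP,BZ}. If all inputs are zero, every slope is optimal. Otherwise, replace each point with $x_{i,j}\ne0$ by the label $y_{i,j}/x_{i,j}$, with public weight proportional to $|x_{i,j}|$. Discard the other points, and run $\mech_{q_\gamma}$ with weighted medians and the resulting agent weights $w_i$. The proofs of Lemmas~\ref{lem:cut} and~\ref{lem:lines}, and of universal strategyproofness, apply unchanged to weighted labels.

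Each agent's risk is a nonnegative multiple of its weighted risk plus a constant, so strategyproofness is preserved. The global risk is $\bar x$ times the weighted risk plus a nonnegative constant. Lemma~\ref{lem:lines} therefore bounds it by $(1+c_s)R^*(S)+s\bar x|a^*-\tilde a|$, and the guarantees follow as in Theorem~\ref{thm:upper}. For the lower bounds, set all inputs equal to $1$.
\end{proof}

\section{A fixed number of points per agent}\label{sec:fixed}

The lower bounds above use large datasets. We now return to constants and show that a fixed dataset size allows a better choice of $q$.

\begin{theorem}\label{thm:fixed}
Suppose that every agent has $m$ labels, where $m\ge3$ is odd, and let $0\le\gamma\le\rho$. If
\begin{equation}\label{eq:fixed}
\gamma+\rho+2m\sqrt{\gamma\rho}\ge2(m-1),
\end{equation}
then some $\mech_q$ is $1+\gamma$ consistent and $1+\rho$ robust for every $\Y$. If $\Y$ has a minimum and a maximum, then \eqref{eq:fixed} is necessary for any mechanism that is strategyproof in expectation to have these guarantees.
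\end{theorem}
\begin{proof}
Let $\kappa=(m+1)/(2m)$ and $D(P)=\max\{0,1/(\kappa P)-2\}$ for $P\in(0,1]$. Both $D(P)$ and $D(1-P)$ are positive exactly for $P$ in the interval $I=(\frac1{m+1},\frac m{m+1})$. As $P$ ranges over $I$, the number $v=\frac{(m+1)P-1}{m-(m+1)P}$ ranges over $(0,\infty)$, and
\[
\frac1{D(P)}=\frac{1+mv}{2(m-1)},\qquad\frac1{D(1-P)}=\frac{1+m/v}{2(m-1)}.
\]
Since $\inf_{v>0}(\gamma v+\rho/v)=2\sqrt{\gamma\rho}$, condition \eqref{eq:fixed} is equivalent to
\begin{equation}\label{eq:D}
\frac{\gamma}{D(P)}+\frac{\rho}{D(1-P)}\ge1\qquad\text{for all }P\in I.
\end{equation}

\paragraph{The mechanism.}
Let $q(1)=1$. For $P<1$, let $q(P)$ be the smallest $p\in[0,1]$ with $(1-p)D(1-P)\le\rho$. Then $q$ is nondecreasing and $q(0)=0$. If $q(P)$ and $D(P)$ are both positive, then $P\in I$ and $q(P)=1-\rho/D(1-P)$. So \eqref{eq:D} gives $q(P)D(P)\le\gamma$ for all $P>0$. Since $\gamma\le\rho$, the minimality of $q(1-P)$ gives $q(1-P)\le1-q(P)$. Thus $q$ is admissible.

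For odd $m$, the bounds \eqref{eq:half} improve to $x\ge\kappa P$ and $1-x\ge\kappa(1-P)$. If $x\le1/2$, then either $P=0$ and $e=0$, or $e\le q(P)D(P)x\le\gamma x$. In the same way, $e\le\rho(1-x)$ if $x>1/2$. The second case does not occur when the advice is correct. Lemma~\ref{lem:cut} gives both guarantees.

\paragraph{The hardness result.}
Rescale so that $\min\Y=0$ and $\max\Y=1$. Use the advice $0$ and labels in $\{0,1\}$. Each agent's risk is a strictly monotone affine function of the mean output $p$, with direction determined by its majority label. By strategyproofness, $p$ depends only on the agents' majority labels.

Let a rational fraction $P\in I$ of the agents have majority label $1$. There is a dataset with these majorities whose fraction of ones is $\kappa P<1/2$. On it, consistency gives $pD(P)\le\gamma$. There is another whose fraction of zeros is $\kappa(1-P)<1/2$. On it, robustness gives $(1-p)D(1-P)\le\rho$. These two bounds imply \eqref{eq:D} for rational $P$, and by continuity for all $P\in I$.
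\end{proof}

For example, exact consistency is compatible with robustness $2m-1$. Theorem~\ref{thm:structure} is asymptotic, and we do not determine the optimal tradeoff for a fixed $m$ when $\Y=\R$.

\end{document}
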